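# A SHORT PROOF, WITH A CORRECTION, OF THE BREAKDOWN POINT FORMULA FOR CONSTRAINED *M*-ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kent and Tyler (1996) give a formula for the breakdown point of the constrained *M*-estimates of location and scatter, for a constraint level $\varepsilon$ and $n>p/(1-\varepsilon)$ points in general position in $\mathbb R^p$. We give a short self-contained proof under their condition on the loss function. Two elementary bounds yield existence and the lower bound, and affine equivariance turns the same two bounds into the upper bound. If the loss is not left continuous, estimates are taken to be limits of minimizing sequences. The formula is proved whenever $n\varepsilon$ is not an integer, at the optimal level $\varepsilon=(n-p)/(2n)$, and in some further cases. For $p\ge2$ and every other level, we show that it is too small by $1/n$ for some continuous loss. This happens for the biweight when $\varepsilon=\frac12$ and $n$ is even.

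*Key words and phrases.* Affine equivariance, breakdown, *CM*-estimates, robustness.

## 1. Introduction and summary

The constrained *M*-estimates, or *CM*-estimates, of Kent and Tyler (1996) can be tuned for efficiency while keeping a high breakdown point. The result behind this property is their formula for the finite sample breakdown point. Our aim is to derive that formula as simply as possible.

Let $\Theta$ be the set of pairs $\theta=(\mu,V)$, where $\mu\in\mathbb R^p$ and $V$ is a positive definite symmetric $p\times p$ matrix, and put $s(\mathbf z;\theta)=(\mathbf z-\mu)'V^{-1}(\mathbf z-\mu)$. Fix $0<\varepsilon<1$ and a bounded nondecreasing function $\rho$. For a sample $Z=(\mathbf z_1,\dots,\mathbf z_n)$, the *CM* problem is to minimize

$$L(\theta;Z)=\frac1n\sum_{i=1}^n\rho\{s(\mathbf z_i;\theta)\}+\tfrac12\log\det V \tag{1.1}$$

over the *feasible* $\theta\in\Theta$, meaning those for which

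$$\sum_{i=1}^n\rho\{s(\mathbf z_i;\theta)\}\le n\varepsilon\rho(\infty). \tag{1.2}$$

Theorem 5.1 of Kent and Tyler (1996) asserts that, under Conditions 3.1 and 3.2 below, the replacement breakdown point at a data set $X_n$ is

$$\varepsilon^*(X_n)=\min\{\lceil a\rceil,\lceil b\rceil\}/n,\qquad\text{where } a=n\varepsilon,\quad b=n(1-\varepsilon)-p. \tag{1.3}$$

Under the same conditions, we prove that $m$ replacements cannot cause breakdown if $m<\min(a,b)$ and can if $m>\min(a,b)$. This is (1.3) whenever $n\varepsilon$ is not an integer. For integer $n\varepsilon$, the proof gives (1.3) if $a\le b$ and $\rho$ vanishes only at 0, and also if $b\le a$ and $\rho$ vanishes near 0. The optimal choice $a=b$ is therefore always covered.

The published statement needs two repairs. First, the minimum need not be attained unless $\rho$ is left continuous. We allow limits of minimizing sequences as estimates, which changes nothing for left continuous $\rho$. Second, if $p\ge2$ and $a,b$ are distinct integers, there is a continuous $\rho$ for which (1.3) fails at every data set in general position. Thus, for $p\ge 2$, we prove (1.3) for all $\rho$ at exactly those $(n,p,\varepsilon)$ where it is true for all $\rho$.

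Section 2 explains the idea and its sources. Section 3 contains the two bounds and the existence result, Section 4 the breakdown theorem, and Section 5 the exceptions to (1.3). The proofs are collected in the Appendix. They quote no results from the robustness literature, and the breakdown theorem does not depend on Section 5.

## 2. Motivation

*Relationship to earlier proofs.* The proof of Kent and Tyler (1996), like those of Davies (1987) and Lopuhaä and Rousseeuw (1991) for *S*-estimates, treats the lower and upper bounds as separate problems. For the lower bound, they invoke an existence theorem for functionals and then control the smallest eigenvalue, the largest eigenvalue and the location one at a time. The same three steps appear in Lemma 1 of Lopuhaä, Gares and Ruiz-Gazen (2022). For the upper bound, Kent and Tyler build one contamination for each term of (1.3) and evaluate the constraint on each. The second contamination also requires a sequence of trial matrices.

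We retain two ingredients of their lower bound: the trial value $(\mathbf 0,\lambda I)$, and the observation that a feasible ellipsoid must cover $p+1$ good points. An affine map is determined by its values at the vertices of a simplex, so this observation bounds the whole map $\mathbf z\mapsto V^{-1/2}(\mathbf z-\mu)$ at once. Existence follows as a corollary. The main saving, though, is that the upper bound follows from the same two ingredients.

*Relationship to the equivariance bound.* The two thresholds in (1.3) satisfy

$$a+b=n-p. \tag{2.1}$$

Pass a hyperplane through $p$ data points. Up to an affine map, stretching $m$ of the other points away from it is the same as compressing the remaining $n-p-m$ toward it. If $m>a$, the compressed points number fewer than $b$, which is too few to make the estimate collapse. Hence the stretching makes it explode. Exchanging $a$ and $b$ gives the other half of the upper bound.

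The device of viewing one sample in two ways underlies Davies' (1987) bound $\lceil (n-p)/2\rceil/n$ for all equivariant scatter estimates. Davies and Gather (2005) give its group form, and Rousseeuw (2005) notes, for a shear, that general position is lost at only finitely many parameter values. In those arguments the $n-p$ points are split as evenly as possible. Here the split is uneven and is paired with the one-sided bounds, so that it gives the breakdown point of the particular estimate.

## 3. Existence and two one-sided bounds

The following conditions, which are those of Kent and Tyler's theorem, are assumed throughout.

**CONDITION 3.1.** *The function $\rho$ is nondecreasing on $[0,\infty)$, with $\rho(0)=\rho(0+)=0$ and $0<\rho(\infty)<\infty$.*

**CONDITION 3.2.** *The data set $X_n=(\mathbf x_1,\dots,\mathbf x_n)$ is in general position, meaning that no hyperplane contains $p+1$ of its points. Also $n>p/(1-\varepsilon)$, or equivalently $b>0$.*

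Call $\rho$ *positive* if $\rho(s)>0$ for all $s>0$, and *flat at* 0 otherwise.

Condition 3.1 does not ensure that a minimizer exists. If $\rho$ is the indicator of $[1,\infty)$, then shrinking $V$ slightly always lowers (1.1) without changing the sum in (1.2). We therefore define a *CM-estimate* of $Z$ to be any limit in $\Theta$ of a minimizing sequence, that is, a feasible sequence along which $L$ tends to its infimum over the feasible set. Every minimizer is such a limit. If $\rho$ is left continuous, then it is lower semicontinuous, so every such limit is feasible and is a minimizer.

The estimates are affine equivariant. A nonsingular map $\mathbf z\mapsto B\mathbf z+\beta$, accompanied by $(\mu,V)\mapsto(B\mu+\beta,BVB')$, preserves each $s(\mathbf z_i;\theta)$ and adds a constant to $L$.

It is convenient to represent $\theta$ by the $p\times(p+1)$ matrix

$$T=V^{-1/2}[\,I,\,-\mu\,],$$

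so that $s(\mathbf z;\theta)=\|T\tilde{\mathbf z}\|^2$ with $\tilde{\mathbf z}=(\mathbf z',1)'$. Using the operator norm for matrices, we have

$$\det V\ge\|T\|^{-2p}. \tag{3.1}$$

Moreover, for each $C>0$,

$$\{\theta:\ \|T\|\le C,\ \det V\le C\}\ \text{ is compact in }\Theta. \tag{3.2}$$

Indeed, $T$ is bounded on this set, and $\det V^{-1/2}\ge C^{-1/2}$ keeps every limit of $V^{-1/2}$ nonsingular.

Let $\mathcal Z_m$ be the set of samples that differ from $X_n$ in at most $m$ places.

**LEMMA 3.1.** *Assume Conditions 3.1 and 3.2.*

(i) *If $m<a$, or if $m=a$ and $\rho$ is flat at 0, then $\det V$ is bounded above over all CM-estimates of samples in $\mathcal Z_m$.*

(ii) *If $m<b$, then $\|T\|$ is bounded over all $\theta$ feasible for some sample in $\mathcal Z_m$, and hence over all CM-estimates of such samples.*

**COROLLARY 3.1.** *Under Conditions 3.1 and 3.2, every sample in $\mathcal Z_m$ with $m<b$ has a CM-estimate. So does every sample of size $n$ in general position.*

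## 4. Finite sample breakdown point

We use the replacement breakdown point of Donoho and Huber (1983), in the form adopted by Kent and Tyler (1996). *Breakdown occurs at $m$* if no compact subset of $\Theta$ contains all *CM*-estimates of all samples in $\mathcal Z_m$. Equivalently, among these estimates $\|\mu\|$ is unbounded, or the eigenvalues of $V$ are not bounded away from 0 and $\infty$. The least such $m$ is $n\varepsilon^*(X_n)$.

**THEOREM 4.1.** *Under Conditions 3.1 and 3.2, breakdown does not occur at $m<\min(a,b)$ and does occur at $m>\min(a,b)$. If $n\varepsilon$ is an integer, it also occurs at $m=\min(a,b)$ in each of the following cases:*

(i) *$b\le a$ and $\rho$ is flat at 0;*

(ii) *$a\le b$ and $\rho$ is positive.*

*Hence (1.3) holds if $n\varepsilon$ is not an integer, and in cases (i) and (ii). In particular, $\varepsilon=(n-p)/(2n)$ always gives $\varepsilon^*(X_n)=\lceil (n-p)/2\rceil/n$.*

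The theorem is unchanged if nonexistence of an estimate is also counted as breakdown, by Corollary 3.1. Nor does it depend on how one chooses among multiple estimates: the contaminated samples used in the proof all have estimates, and every choice of them degenerates.

## 5. Exceptions to the formula

When $n\varepsilon$ is an integer, Theorem 4.1 shows that $n\varepsilon^*(X_n)$ is either $\min(a,b)$ or $\min(a,b)+1$. Outside cases (i) and (ii) the second value can occur, contrary to (1.3). For $b<a$ the answer depends on how fast $\rho$ approaches its supremum. For positive $\rho$, $p\ge2$ and $\delta>0$, define

$$R_\delta(s)=\frac{\rho(\infty)-\rho(s)}{\rho(\delta s^{-1/(p-1)})}. \tag{5.1}$$

**THEOREM 5.1.** *Assume Conditions 3.1 and 3.2, and let $n\varepsilon$ be an integer.*

(i) *If $a<b$ and $\rho$ is flat at 0, then $n\varepsilon^*(X_n)=a+1$.*

(ii) *If $b<a$, $p\ge2$, $\rho$ is positive and $R_\delta(s)\to0$ as $s\to\infty$ for every $\delta>0$, then every sample in $\mathcal Z_b$ has a CM-estimate and $n\varepsilon^*(X_n)=b+1$.*

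(iii) *If $b<a$, $p\ge2$, $\rho$ is positive and $R_\delta(s)\to\infty$ as $s\to\infty$ for every $\delta>0$, then $n\varepsilon^*(X_n)=b$, in agreement with (1.3).*

Part (ii) covers every positive $\rho$ that is eventually constant. Thus, for the biweighted *CM*-estimate with $\varepsilon=\frac12$, $p\ge2$ and even $n>2p$, breakdown requires $n/2-p+1$ replacements, whereas (1.3) gives $n/2-p$. Part (ii) also covers $\rho(s)=1-e^{-s}$, and part (iii) covers $\rho(s)=1-1/\log(e+s)$.

The discrepancies come from the published proof of the upper bound. Its first contamination uses a strict inequality which, at $m=a$, needs a retained point to contribute positive loss. Its second uses trial matrices with determinant $s_0^{-1}\lambda_k^{1-p}$, where $\lambda_k\to0$. This determinant does not tend to 0, so the objective does not tend to $-\infty$ along them.

Two situations remain, both with integers $b<a$ and positive $\rho$. If $p=1$, moving $b$ other points onto $\mathbf x_1$ makes $(\mathbf x_1,V)$ feasible for every $V$, so no estimate exists. In that case (1.3) holds provided nonexistence counts as breakdown. If $p\ge2$ and neither limit condition in Theorem 5.1 holds, we do not decide between $b$ and $b+1$.

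## APPENDIX

**Proof of Lemma 3.1.** (i) Under either hypothesis we can fix $\lambda$ so large that

$$\sum_{i=1}^n\rho(\|\mathbf x_i\|^2/\lambda)\le(a-m)\rho(\infty).$$

Each replaced point contributes at most $\rho(\infty)$ to (1.2), so $(\mathbf 0,\lambda I)$ is feasible for every $Z\in\mathcal Z_m$. Now $0\le L-\frac12\log\det V\le\rho(\infty)$. Hence, for any *CM*-estimate $(\hat\mu,\hat V)$ and any feasible $(\mu_0,V_0)$,

$$\tfrac12\log\det\hat V\le\inf L\le\rho(\infty)+\tfrac12\log\det V_0, \tag{A.1}$$

where the infimum is over the feasible set. Take $V_0=\lambda I$.

(ii) By (2.1), $n-p-m>a$, so we can fix $r$ with $(n-p-m)\rho(r)>a\rho(\infty)$. A feasible $\theta$ then has $s(\mathbf z_i;\theta)>r$ at fewer than $n-p-m$ points. At least $n-m$ original points are retained, so $p+1$ of them satisfy $\|T\tilde{\mathbf x}_i\|^2\le r$. The matrix $S$ with these $\tilde{\mathbf x}_i$ as columns is invertible by general position, and so

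$$\|T\|\le\|TS\|\,\|S^{-1}\|\le\{(p+1)r\}^{1/2}\|S^{-1}\|. \tag{A.2}$$

Only finitely many matrices $S$ can be formed from $X_n$. □

**Proof of Corollary 3.1.** The feasible set contains $(\mathbf 0,\lambda I)$ for large $\lambda$. Along a minimizing sequence, $\det V\le e^{2L}$ is bounded, and $\|T\|$ is bounded by Lemma 3.1(ii). By (3.2), a subsequence converges. For the last statement, let the given sample play the role of $X_n$ and take $m=0$. □

**Proof of Theorem 4.1.** *Lower bound.* If $m<\min(a,b)$, both parts of Lemma 3.1 apply, and (3.2) rules out breakdown.

*Upper bound.* The sets $\mathcal Z_m$ increase with $m$, and $\min(a,b)<n-p$, so we may assume $m\le n-p$. Choose affine coordinates in which $\mathbf x_1,\dots,\mathbf x_p$ have last coordinate 0. Let $D_t$ multiply the last coordinate by $t>0$, and put

$$Z_t=(\mathbf x_1,\dots,\mathbf x_{n-m},D_t\mathbf x_{n-m+1},\dots,D_t\mathbf x_n)\in\mathcal Z_m.$$

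The determinant of any $p+1$ of the vectors $\tilde{\mathbf z}_i$ is a polynomial in $t$ that is nonzero at $t=1$. After discarding finitely many $t$, the sample $Z_t$ is therefore in general position and has a *CM*-estimate. Let $V_t$ be the scatter matrix of any such estimate.

Since $D_t$ fixes $\mathbf x_1,\dots,\mathbf x_p$, the sample $D_t^{-1}Z_t$ lies in $\mathcal Z_{m'}$, where $m'=n-p-m=a+b-m$. By equivariance, it has a *CM*-estimate whose scatter matrix $W_t$ satisfies

$$\det V_t=t^2\det W_t. \tag{A.3}$$

If $m>a$, then $m'<b$. By Lemma 3.1(ii) and (3.1), $\det W_t$ is bounded away from 0, so $\det V_t\to\infty$ as $t\to\infty$.

If $m>b$, then $m'<a$. By Lemma 3.1(i), $\det W_t$ is bounded above, so $\det V_t\to0$ as $t\to0$.

*Equality.* In case (i), $m=b$ gives $m'=a$. Lemma 3.1(i) still applies, and the last argument is unchanged.

In case (ii), take $m=a$ and suppose that breakdown does not occur. Then, along some sequence $t_k\to\infty$, estimates of $Z_{t_k}$ converge to some $\theta\in\Theta$. Estimates are limits of feasible values, so there are $\theta_k\to\theta$ with $\theta_k$ feasible for $Z_{t_k}$. The $a$ moved points have nonzero last coordinate and go to infinity, so their contribution to (1.2) tends to $a\rho(\infty)$. One of the $n-a=p+b\ge2$ retained points has $s=s(\mathbf x_i;\theta)>0$, and it eventually contributes at least $\rho(s/2)>0$. This contradicts (1.2). □

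**Proof of Theorem 5.1.** By Theorem 4.1, we need only decide whether breakdown occurs at $m=\min(a,b)$.

(i) Both parts of Lemma 3.1 apply at $m=a$, so (3.2) rules out breakdown.

(ii) Since $b<a$, the proof of Lemma 3.1(i) bounds $\inf L$ above uniformly on $\mathcal Z_b$. There is thus a constant $C$ such that every minimizing sequence, for every $Z\in\mathcal Z_b$, eventually has $\det V\le C$. By (3.2), existence and the absence of breakdown both follow if $\|T\|$ is uniformly bounded over feasible $\theta$ with $\det V\le C$.

For such a $\theta$, order $n-b=a+p$ retained points by their values $s_1\le\dots\le s_{a+p}$ of $s(\cdot\,;\theta)$, and put $s=s_{p+1}$. From (1.2),

$$\rho(s_p)\le a\{\rho(\infty)-\rho(s)\}. \tag{A.4}$$

Consider the simplex on the first $p+1$ of these points, and let $E$ be the matrix of its $p$ edges from the first vertex. By general position, $|\det E|\ge\Delta$ for some $\Delta>0$ depending only on $X_n$. The matrix $V^{-1/2}E$ has $p-1$ columns of length at most $2s_p^{1/2}$ and one of length at most $2s^{1/2}$. A determinant is at most the product of its column lengths in absolute value, so

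$$\Delta^2/C\le4^p s_p^{\,p-1}s.$$

Hence $s_p\ge\delta s^{-1/(p-1)}$ for a fixed $\delta>0$, and (A.4) gives $R_\delta(s)\ge1/a$. Since $R_\delta$ tends to 0, we have $s\le r$ for a fixed $r$. Now (A.2) bounds $\|T\|$.

(iii) Use the coordinates of the proof of Theorem 4.1, translated so that $\mathbf x_1=\mathbf 0$. Fix $\kappa>0$ and let

$$\mu_0=\mathbf 0,\qquad V_0^{-1}=\operatorname{diag}\bigl(\kappa t^{-1/(p-1)},\dots,\kappa t^{-1/(p-1)},\,t\bigr),$$

so that $\det V_0=\kappa^{1-p}$. Put $M=\max_i\|\mathbf x_i\|^2$, $s=Mt$ and $\delta=\kappa M^{p/(p-1)}$. For large $t$, the points $\mathbf x_1,\dots,\mathbf x_{p+a}$ contribute to (1.2) at most

$$p\rho(\delta s^{-1/(p-1)})+a\rho(s),$$

which is strictly less than $a\rho(\infty)$ once $R_\delta(s)>p/a$. Fix such a $t$. Replace the other $b$ points by points so near $\mathbf 0$ that (1.2) holds, choosing them to keep the sample in general position. This sample has a *CM*-estimate, and (A.1) gives $\det\hat V\le e^{2\rho(\infty)}\kappa^{1-p}$. Letting $\kappa\to\infty$ shows that breakdown occurs at $b$. □
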